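# Can the Most Important Fact Be Found Without Counting?

Claude

*Autonomous unpublished manuscript*

## A dichotomy for homomorphism-closed queries

**Abstract.** Shapley values of database facts serve mainly to single out the facts that matter most for a query answer. Bienvenu, Figueira and Lafourcade raised the possibility that naming a fact of maximum value is easier than computing the values. We settle this for every Boolean query closed under homomorphisms, with constants and in any arity, on databases that may contain exogenous facts. If the query is a safe union of conjunctive queries, all values are computable in polynomial time. For every other such query, deciding whether a given fact has maximum Shapley value is PP-hard under many-one reductions, and finding such a fact is #P-hard.

Changing the measure does not help. The same reduction makes the comparison of two facts PP-hard for every semivalue, except for mixtures of the solo and leave-one-out scores. It also makes finding the top fact hard under a mild condition on the semivalue, which the Banzhaf and Beta Shapley values satisfy. Finally, we give the corresponding dichotomy when the players are constants.

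## 1 Introduction

The Shapley value measures how much a fact contributes to the answer of a query [16]. It is #P-hard to compute even for simple conjunctive queries, and a line of work has traced this hardness to counting. Shapley value computation reduces to probabilistic query evaluation [8], and for many queries it is equivalent to counting the satisfying subdatabases of each size [3].

FP/#P-hard dichotomies are known for self-join-free conjunctive queries [16] and regular path queries [14]. They are also known for constant-free connected queries that are unions of conjunctive queries (UCQs) or homomorphism-closed graph queries [3], and for classes of ontology-mediated queries [4]. A dichotomy for all UCQs was conjectured in [8, 12].

A user, however, seldom needs the numbers, and mostly wants to know which fact comes first. Bienvenu, Figueira and Lafourcade [3, §6.3] separate two tasks. One is to output a top fact *together with its value*, which they suggest is as hard as computing all values. The other is to output only the fact, which they note might be easier. Their reductions say nothing about the second task, because they solve linear systems whose entries are exact Shapley values.

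Can one avoid counting by asking only for the winner, or by replacing the Shapley value with another power index?

### Contributions

We show that neither change enlarges the class of tractable homomorphism-closed queries, apart from degenerate indices and subject to one technical condition on the index (Theorem 4.1). Unless the query is a safe UCQ, recognising the top fact for the Shapley or Banzhaf value is PP-hard. This holds even under the promise that the top fact is unique and is one of two given facts. One reduction serves all nondegenerate semivalues. The results concern exact ranking, and exogenous facts are allowed in the input.

For homomorphism-closed queries with polynomial-time evaluation, such as Datalog queries, it follows that finding a top fact is polynomial-time equivalent to probabilistic query evaluation (Corollary 4.2). The conjectured dichotomy for computing Shapley values of UCQs is a special case of Corollary 4.3.

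The proof has two parts.

- We build two families of games in which the majority output of a circuit decides which of two players wins. No interpolation is used.
- We show that every query other than a safe UCQ can express one of these families. This part does not rely on existing hardness proofs for probabilistic databases.

Section 4 states the results and Section 5 proves them. Section 6 classifies the Shapley value of constants, introduced in [3, §6.4], and explains why exogenous facts cannot be dropped.

## 2 Preliminaries

**Databases and queries.** We fix a finite schema with positive arities. A database is a finite set of facts, and all queries are Boolean. Let $C$ be a finite set of constants. A constant outside $C$ is *free*, and a fact with no free constant is *ground*. A *$C$-homomorphism* is a homomorphism fixing $C$. It is *strict* if it sends free constants to free constants. We write $D\oplus_C D'$, or $D\oplus D'$, for the union of $D$ and $D'$ after renaming their free constants apart. A database is *$C$-connected* if it is nonempty, has no ground fact, and its facts are connected through shared free constants.

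A query $q$ is *$C$-hom-closed* if it is preserved by $C$-homomorphisms. A *minimal support* of $q$ is an inclusion-minimal database satisfying $q$. We identify equivalent queries, and call $q$ *unbounded* if it is not a UCQ.

**Lineage.** We view a monotone Boolean function $f$ as a function of the set of *present* variables. A *minterm* is a minimal set on which $f=1$. A variable is *pivotal* if flipping it changes $f$.

A database is partitioned into endogenous facts $D_{\mathsf n}$ and exogenous facts $D_{\mathsf x}$. Its *lineage* maps $B\subseteq D_{\mathsf n}$ to $1$ iff $B\cup D_{\mathsf x}\models q$. A query *realizes* a family of functions if, given a member, one can build in polynomial time a partitioned database with that lineage. Restrictions of realized functions are realized too, by deleting facts or making them exogenous.

**Reductions.** For a Boolean circuit $\Gamma$, let $N_i$ be the number of inputs with output $i$. Deciding whether $N_1>N_0$, under the promise $N_1\ne N_0$, is PP-hard. We assume that fan-in and fan-out are at most two, that every gate has a path to the output, and that the output is not an input. Padding with copy gates makes $\Gamma$ as large as needed.

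PP-hardness refers to many-one reductions. Both #P-hardness and the relations $\le_{\rm poly},\equiv_{\rm poly}$ refer to Turing reductions. Recall that $\mathsf P^{\mathsf{PP}}=\mathsf P^{\#\mathsf P}$. The query is always fixed.

## 3 Studied Problems

### 3.1 Semivalues

Let each variable of $f$ be present independently with probability $p$. Write $\Phi(p)=\Pr[f=0]$, with superscripts for conditioning, and let $I_a(p)$ be the probability that $a$ is pivotal. Expanding the definitions gives

$$(1-p)I_a=\Phi-\Phi^{a=1},\qquad I_a-I_b=\Phi^{a=0,b=1}-\Phi^{a=1,b=0}. \tag{1}$$

A *semivalue* [9] is given by a probability measure $\xi$ on $[0,1]$. It assigns to $a$ the value
$$\psi_\xi(a)=\int I_a(p)\,d\xi(p).$$
The uniform measure gives the Shapley value [18], the point mass at $1/2$ gives the Banzhaf value, and beta distributions give the Beta Shapley values [15]. We call $\xi$:

- *proper* if $\xi((0,1))>0$;
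- *steady* if there is a constant $c$ with $\xi((0,x])\le c\,\xi((x,2x])$ for all small $x>0$;
- *effective* if its $k$-th moment is rational and computable in time polynomial in $k$.

The Shapley value, the Banzhaf value and the Beta Shapley values with integer parameters have all three properties. An improper semivalue mixes the solo score $I_a(0)$ and the leave-one-out score $I_a(1)$, each of which needs only two evaluations of the query.

### 3.2 Ranking Problems

The value of an endogenous fact is its value in the lineage. Given a partitioned database:

- $\mathrm{CMP}^\xi_q$ asks whether $\psi_\xi(\alpha)\ge\psi_\xi(\beta)$ for given facts $\alpha,\beta$;
- $\mathrm{ISTOP}^\xi_q$ asks whether a given fact has maximum value;
- $\mathrm{TOP}^\xi_q$ asks for any fact of maximum value.

We omit $\xi$ for the Shapley value. Following [3], $\mathrm{SVC}_q$ computes the Shapley value of a given fact, and $\text{max-SVC}_q$ returns a top fact with its value. The problem $\mathrm{FGMC}_q$ counts the satisfying sets of endogenous facts of a given size. The problem $\mathrm{PQE}_q$ computes the probability of $q$ when facts are independent with given probabilities.

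### 3.3 Prior Work and Relations Between Problems

By the definitions and [3, Proposition 3.3],

$$\mathrm{TOP}_q\le_{\rm poly}\text{max-SVC}_q\le_{\rm poly}\mathrm{SVC}_q\le_{\rm poly}\mathrm{FGMC}_q\le_{\rm poly}\mathrm{PQE}_q. \tag{2}$$

A UCQ is *safe* if $\mathrm{PQE}_q$ is in FP. Dalvi and Suciu [7] gave a decidable syntactic condition that implies safety and whose failure makes $\mathrm{PQE}_q$ #P-hard. Kenig and Suciu [13] extended the hardness to probabilities in $\{0,\frac12,1\}$. Amarilli and Ceylan [2] proved it for unbounded constant-free homomorphism-closed queries of arity two.

The closest result on ranking is due to Abramovich et al. [1]. They show that comparing Banzhaf values is intractable for non-hierarchical self-join-free conjunctive queries, assuming that independent sets in bipartite graphs cannot be approximately counted. For weighted voting games, comparing Shapley or Banzhaf indices is PP-complete [10].

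## 4 Main Results

**Theorem 4.1.** *Let $q$ be a $C$-hom-closed query and $\xi$ a proper semivalue.*

1. *If $q$ is a safe UCQ and $\xi$ is effective, all values are computable in polynomial time.*
2. *If $q$ is not a safe UCQ, then $\mathrm{CMP}^\xi_q$ is PP-hard. If moreover $\xi$ is steady or $q$ is unbounded, then $\mathrm{ISTOP}^\xi_q$ is PP-hard and $\mathrm{TOP}^\xi_q$ is #P-hard, even when the top fact is promised to be unique and to be one of two given facts.*

**Corollary 4.2.** *Let $q$ be $C$-hom-closed and decidable in polynomial time. Then all five problems in (2) are polynomial-time equivalent. If $q$ is not a safe UCQ and $\xi$ is proper, steady and effective, then $\mathrm{CMP}^\xi_q$ and $\mathrm{ISTOP}^\xi_q$ are PP-complete.*

*Proof.* For a safe UCQ all five problems are in FP. Otherwise $\mathrm{TOP}_q$ is #P-hard and $\mathrm{PQE}_q\in\mathsf{FP}^{\#\mathsf P}$, which closes the chain.

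Each value is a combination of #P functions with polynomial-time computable rational coefficients, so $\mathrm{CMP}^\xi_q$ is in PP. So is $\mathrm{ISTOP}^\xi_q$, since PP is closed under polynomial-time truth-table reductions [11]. ∎

Theorem 4.1 and (2) also give the following, with no assumption on the complexity of $q$.

**Corollary 4.3.** *For every $C$-hom-closed query $q$, the problems in (2) are all in FP if $q$ is a safe UCQ, and all #P-hard otherwise.*

We now state the lemmas behind the theorem.

### 4.1 Two Families of Hard Games

A *link* is a triple $(\varphi,\ell,r)$ of monotone functions of the same $k\ge1$ variables, subject to two conditions. First, $\ell(\emptyset)=r(\emptyset)=0$ and $\varphi$ vanishes on sets of size at most one. Second, the matrix
$$A_{ij}(p)=\Pr[\varphi\vee i\ell\vee jr=0]\qquad(i,j\in\{0,1\})$$
has determinant $c\,p^k(1-p)^k$ for a constant $c\neq0$. For example, $(a\wedge b,a,b)$ is a link with $c=-1$.

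Given a simple bipartite graph $G$, take a variable $x_u$ for each vertex and a fresh copy of the link for each edge. With $u$ on the left and $v$ on the right, put
$$f_G=\bigvee_{e=uv}\big(\varphi_e\vee x_u\ell_e\vee x_vr_e\big).$$

A *half-edge* at $u$ is a pendant edge whose other endpoint has its variable set to $0$. A *leaf* at $u$ is a half-edge restricted further so that it contributes just $x_u\wedge y$, for a single variable $y$. Leaves exist on the left: since $\det A\ne0$, there is a minimal set with $\varphi=0$ and $\ell=1$. Keep one of its elements as $y$, set its other elements to $1$, and set the remaining link variables to $0$. The right side is symmetric.

A *duel* with parameters $K\ge s$ is such a restricted function $f$ for a graph with two disjoint sides. Side $i\in\{0,1\}$ has a left vertex with variable $\mu_i$, called its *centre*. The centre carries $K$ leaves and starts a path of $2K$ edges. The path ends at a vertex of a *payload* graph with at most $s$ vertices and edges, counting its leaves and half-edges. Thus $f$ has $O(K)$ variables and $O(K)$ minterms, and every minterm has size at least two.

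A query *hosts* a link if there are integers $t\ge0$ and $\gamma\ne0$ with the following property. Given a duel $f$ with $K$ large and a number $K'\geq1$, one can build, in time polynomial in $K+K'$, a database whose lineage $g$ has the variables of $f$ and $t$ further *blocks* of $K'$ variables each, and satisfies:

- **(H1)** $I^g_{\mu_1}-I^g_{\mu_0}=\gamma(1-p)^{tK'}\big(I^f_{\mu_1}-I^f_{\mu_0}\big)$.
- **(H2)** $g\le f$, and $g$ depends on each block only through the disjunction of its variables.
- **(H3)** $g=1$ whenever every block has a present variable and some centre is present with one of its leaves.
- **(H4)** Each variable $a\notin\{\mu_0,\mu_1\}$ of $f$ has a set $N(a)$ of $O(s)$ variables such that $a$ is not pivotal for $g$ when all of $N(a)$ is absent. The set contains neither $a$ nor any leaf of a centre, and it is the same for all leaves of one centre.

A query that realizes the functions $f_G$ hosts the link, with $g=f$, $t=0$ and $\gamma=1$. For $N(a)$, take the other variables that share a minterm with $a$.

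**Lemma 4.4.** *If $q$ hosts a link, then $\mathrm{CMP}^\xi_q$ is PP-hard for every proper $\xi$. The other conclusions of Theorem 4.1(2) hold if $\xi$ is also steady, or if $t=0$.*

The *connectivity function* of an undirected multigraph with a source and a sink has one variable per edge. It is true when the present edges connect the source to the sink.

**Lemma 4.5.** *If $q$ realizes all connectivity functions, all conclusions of Theorem 4.1(2) hold for every proper $\xi$.*

### 4.2 Unions of Conjunctive Queries

We use a semantic form of the inclusion–exclusion step of [7]. A query is *$C$-bounded* if it is preserved by strict $C$-homomorphisms and its minimal supports have bounded size. It is then also $C'$-bounded for every finite $C'\supseteq C$. It is *connected* if all its minimal supports are $C$-connected.

For a connected $C$-bounded query $d$, let $\chi_d(D)$ be $1$ if $D\not\models d$ and $0$ otherwise. Then $\chi_d(\emptyset)=1$ and $\chi_d(D\oplus D')=\chi_d(D)\chi_d(D')$. So the $\chi_d$ are characters of a monoid, and distinct ones are linearly independent by Dedekind's lemma.

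Let $q$ be $C$-bounded and let $\Theta$ be a set of ground facts. For $D$ without ground facts, whether $\Theta\cup D\models q$ depends only on which components of minimal supports of $q$ map strictly into $D$. There are finitely many such components up to renaming, and $\chi_d\chi_e=\chi_{d\vee e}$. Hence there is a unique finite expansion

$$\mathbf 1[\Theta\cup D\not\models q]=\sum_d\gamma_d\,\chi_d(D) \tag{3}$$

over distinct connected $C$-bounded queries $d$, with nonzero integers $\gamma_d$. We call these $d$ the *terms* of $(q,C,\Theta)$.

A finite family of minimal supports is *linked* if any two members are joined by a sequence of members in which consecutive ones share a fact. A term is *anchored* if, for every linked family of its minimal supports, some free constant occurs in all facts of the family. The query $q$ is *tame over $C$* if all terms of $(q,C',\Theta')$ are anchored, for every finite $C'\supseteq C$ and every set $\Theta'$ of facts over $C'$.

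**Lemma 4.6.** *If $q$ is $C$-bounded and tame over $C$, then $\mathrm{PQE}_q$ is in FP.*

**Lemma 4.7.** *If $q$ is $C$-bounded and not tame over $C$, then $q$ hosts a link.*

### 4.3 Unbounded Queries

**Lemma 4.8.** *Every unbounded $C$-hom-closed query realizes either all functions $\bigvee_{uv\in E(G)}x_ux_v$ with $G$ bipartite, or all connectivity functions.*

*Proof of Theorem 4.1.* For (1), interpolate the polynomial $I_a(p)$ from calls to $\mathrm{PQE}_q$ and integrate it.

For (2), a UCQ that is not safe is not tame by Lemma 4.6, so Lemmas 4.7 and 4.4 apply. For unbounded $q$, use Lemma 4.8. In its first case $q$ realizes the functions $f_G$ of the link $(a\wedge b,a,b)$, so Lemma 4.4 applies with $t=0$. In its second case Lemma 4.5 applies. ∎

## 5 Proofs of Main Results

We first turn a circuit into two graphs whose subgraph counts differ, at leading order, by a positive multiple of $N_1-N_0$. Sections 5.2 and 5.3 attach these graphs to two competing players. Sections 5.4 to 5.6 analyse queries. Hidden constants may depend on the query, the semivalue and a fixed compact interval, but never on the circuit.

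### 5.1 Twin Graphs

The construction is a rooted variant of that of Cai, Fürer and Immerman [5], which Curticapean [6] used to prove #P-hardness results.

Let $H$ have a right vertex for each gate of $\Gamma$, inputs included, and a left vertex for each wire, adjacent to the two ends of that wire. Add a left vertex $o$, the *root*, joined by an edge $e_0$ to the output gate $v_0$. Then $H$ is connected and has degree at most four.

A *state* of a vertex $v\ne o$ is a pair $(a,\eta)$ of maps from the edges at $v$ to $\{0,1\}$, where $\eta$ has even sum and $a$ is locally consistent. Consistency means that both edges of a wire carry the same bit, and that all outgoing edges of a gate carry the bit computed from its incoming edges. For an input they carry an arbitrary common bit. The edge $e_0$ counts as outgoing.

For $i\in\{0,1\}$, the vertices of $G_i$ are $o$ and all states. States of adjacent vertices of $H$ are adjacent if they agree on both $a(e)$ and $\eta(e)$ for the common edge $e$. The root is adjacent to the states of $v_0$ with $a(e_0)+\eta(e_0)\equiv i\pmod 2$.

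Both graphs have bounded degree and project onto $H$. They differ only in the edges at the root. The root has the same degree in both, as one sees by flipping $\eta$ on $e_0$ and on one other edge at $v_0$.

Let $m$ be the total number of vertices and edges of the three graphs, and put
$$\varepsilon=(1-p)^{m^2},\qquad K=m^4.$$
For an edge set $F$, let $v(F)$ be the number of non-root vertices it touches.

**Lemma 5.1.** *Let $w(F)$ depend only on $p$ and on the isomorphism type of $F$, with sides and root marked. Suppose that, on a compact interval in $(0,1)$,*
$$|w(F)|\le2^{O(m)}\varepsilon^{v(F)}\quad\text{for all }F,\qquad|w(H)|\ge2^{-O(m)}\varepsilon^{v(H)}.$$
*Then on that interval, for large $m$, the difference*
$$\Delta=\sum_{F\subseteq E(G_1)}w(F)-\sum_{F\subseteq E(G_0)}w(F)$$
*has the sign of $(N_1-N_0)\,w(H)$, and $|\Delta|\ge2^{-O(m^3)}$.*

*Proof.* Group the sets $F$ by their projection $P\subseteq E(H)$. Suppose that $P$ misses an edge $e$. If $e=e_0$, the two graphs have the same sets $F$ with projection $P$.

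Otherwise take a shortest path from $v_0$ to an endpoint of $e$, and extend it by $e_0$ at the start and by $e$ at the end. At each vertex of the original path, flip $\eta$ on the two incident edges of the extended path. This permutes the states of each vertex. Once the edges over $e$ are removed, it is an isomorphism from $G_0$ to $G_1$. So the sets with projection $P$ cancel in $\Delta$.

Now let $F$ project onto all of $E(H)$. Then $v(F)\ge v(H)$, with equality exactly when $F$ is a copy of $H$ with one state per vertex. Such a copy consists of an evaluation of $\Gamma$ and a labelling $\eta$ of $E(H)$ with even sum at every non-root vertex. Adding these parity conditions gives $\eta(e_0)=0$. So $G_i$ contains $n_0N_i$ copies, where $n_0\ge1$ is the number of labellings. Therefore
$$\big|\Delta-n_0(N_1-N_0)\,w(H)\big|\le2^{O(m)}\varepsilon^{v(H)+1}.$$
Since $\varepsilon=2^{-\Theta(m^2)}$ on the interval, the claim follows. ∎

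The next lemma lets us ignore values of $p$ near $0$ and $1$.

**Lemma 5.2.** *Let $\xi$ be proper, and let $\omega$ be a fixed polynomial that is positive on $(0,1)$ and zero at $0$ and $1$. Let $Q$, depending on $\Gamma$, be a polynomial with $|Q|\le1$ on $[0,1]$. Suppose that on each compact interval in $(0,1)$ we have $Q\ge2^{-O(m^3)}$ for large $m$. Then $\int\omega^KQ\,d\xi>0$ for large $m$.*

*Proof.* Choose $\theta>0$ with $\xi(\{\omega\ge2\theta\})>0$. Apply the hypothesis on a compact interval containing $\{\omega\ge\theta\}$. The integral is at least $(2\theta)^K2^{-O(m^3)}-\theta^K$, which is positive because $K=m^4$. ∎

### 5.2 Proof of Lemma 4.4

The payload of side $i$ is obtained from $G_i$ as follows. Add half-edges so that all vertices have the same constant degree $\delta$, then add $m^2$ leaves at each non-root vertex. The path from the centre ends at the root. Thus $s=O(m^3)$.

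Let $f$ be this duel. Choose a constant $b$ such that $f$ has at most $(b-1)K$ variables. Let $g$ be the lineage provided by the hosting property for $K'=bK$.

**Comparing the centres.** All entries of $A$ are positive for $p<1$. Write
$$A_{ij}=A_{00}\,\lambda^i\lambda'^{\,j}(1+\kappa ij),\qquad \lambda=\frac{A_{10}}{A_{00}},\quad\lambda'=\frac{A_{01}}{A_{00}},\quad\kappa=\frac{\det A}{A_{01}A_{10}}.$$
Put $z_v=p(1-p)^{m^2-1}\lambda^\delta$ for left vertices, and the same with $\lambda'$ for right vertices.

Let $h_i(\sigma)$ be the probability that the function of payload $i$ is false, given that the root variable equals $\sigma$. Summing over the other vertex variables gives
$$h_i(\sigma)=B_0\,\lambda^{\delta\sigma}\sum_{x\,:\,x_o=\sigma}\ \prod_{v\ne o}z_v^{x_v}\prod_{uv\in E(G_i)}(1+\kappa x_ux_v).$$
Here $B_0$ is a product of $O(m)$ factors $A_{00}$ and $1-p$, and it does not depend on $i$. Expanding the last product yields
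$$h_i(\sigma)=B\,\lambda^{\delta\sigma}\sum_Fw(F),\qquad w(F)=\kappa^{|F|}\prod_{v\ne o\text{ touched by }F}\frac{z_v}{1+z_v},$$
where $B=B_0\prod_{v\neq o}(1+z_v)$. The sum is over all $F\subseteq E(G_i)$ if $\sigma=1$, and over those avoiding the root if $\sigma=0$. Hence $h_0(0)=h_1(0)$, and
$$Q:=\det(h_0,h_1)=h_0(0)\,B\,\lambda^\delta\,\Delta .$$

We have $|Q|\le1$ and $h_0(0)\ge(1-p)^{O(m^3)}$. On compact intervals, $|\kappa|=\Theta(1)$ and $z_v=\Theta(\varepsilon)$. By Lemma 5.1, $Q$ has there the sign of $(N_1-N_0)c^{|E(H)|}$ and size at least $2^{-O(m^3)}$.

Let $\Pi=\operatorname{diag}(1-p,p)$. The probabilities that side $i$ is false, given $\mu_i=0$ and given $\mu_i=1$, form the vector
$$\operatorname{diag}\big(1,(1-p)^K\big)\,\big(A\Pi A^{\mathsf T}\Pi\big)^K h_i .$$
By (1), $I^f_{\mu_1}-I^f_{\mu_0}$ is minus the determinant of these two vectors. With (H1) we obtain
$$I^g_{\mu_1}-I^g_{\mu_0}=-\gamma\,\omega^KQ,\qquad\omega=(1-p)^{tb+1}\big(p(1-p)\det A\big)^2 .$$
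Apply Lemma 5.2 to $Q$ or $-Q$. It shows that $\psi_\xi(\mu_1)-\psi_\xi(\mu_0)$ has the sign of $N_1-N_0$, up to a sign known to the reduction. So $\mathrm{CMP}^\xi_q$ is PP-hard.

**The centres beat all other players.** Let $\Phi=\Pr[g=0]$, and let $s'=O(m^3)=o(K)$ bound the sizes of the sets $N(a)$. Since $g\le f$, we have $\Phi\ge(1-p)^{(b-1)K}$.

For a variable $a$ of $f$ that is not a centre, (H4) and monotonicity give

$$\Phi^{a=1}\ge(1-p)^{s'}\Pr[g=0\mid N(a)\text{ absent}]\ge(1-p)^{s'}\Phi. \tag{4}$$

A block variable $a$ is pivotal only if the rest of its block is absent. So (1) gives

$$\Phi^{a=1}\ge\Phi-(1-p)^{bK}\ge\big(1-(1-p)^K\big)\Phi. \tag{5}$$

Let $\mu$ be a centre and $\Lambda$ its set of leaves. When the common set $N(a)$ of these leaves is absent, $g$ does not depend on $\Lambda$. Hence $\Phi\ge(1-p)^{s'}\Pr[g=0\mid\Lambda\text{ absent}]$. By (H3),

$$\Phi^{\mu=1}\le t(1-p)^{bK}+(1-p)^K\Pr[g=0\mid\Lambda\text{ absent}]\le(t+1)(1-p)^{K-s'}\Phi. \tag{6}$$

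If $t=0$, then (1), (4) and (6) give $I_\mu>I_a$ throughout $(0,1)$ for every non-centre $a$, and we are done.

In general, let $x=c_1/K$, where the constant $c_1$ ensures $(t+1)(1-x)^{K/2}\le\frac14$. For $x\le p<1$ and every non-centre $a$, inequalities (4)–(6) give
$$I_\mu-I_a\ \ge\ \Phi^{a=1}-\Phi^{\mu=1}\ \ge\ \tfrac12(1-p)^{s'}\Phi\ \ge\ \tfrac12(1-p)^{bK}.$$
This is positive, and on $(x,2x]$ it is at least a positive constant $c_2$.

For $p\le x$, we have $I_a\le s'p$ if $a$ is a variable of $f$, and $I_a\le\Pr[f=1]=O(Kp^2)$ if $a$ is a block variable. Both bounds are $o(1)$ and vanish at $p=0$. Therefore
$$\psi_\xi(\mu)-\psi_\xi(a)\ge c_2\,\xi((x,2x])-o(1)\,\xi((0,x])+\int_{(2x,1)}(I_\mu-I_a)\,d\xi .$$
For large $m$, steadiness makes the sum of the first two terms nonnegative, and properness makes the third positive. So the unique top player is the better centre, and its identity tells whether $N_1>N_0$. ∎

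### 5.3 Proof of Lemma 4.5

For each $i\in\{0,1\}$, leave the source by an edge $\mu_i$, continue through $K$ doubled edges in series, and arrive at the root of a fresh copy of $G_i$. Join that root to the sink by $K$ parallel edges. Join every other vertex of the copy to the sink by enough parallel edges to make its degree $m^2$.

Let $R_i$ be the probability that the root cannot reach the sink using only the edges of $G_i$ and the sink edges of its non-root vertices. By (1),
$$I_{\mu_1}-I_{\mu_0}=-\omega^K(R_1-R_0),\qquad\omega=(1-p)\big(1-(1-p)^2\big).$$

Put $x=p/(1-p)$, and let $\delta_o$ be the degree of the root in $G_i$. Suppose that the component of the root among the present edges of $G_i$ has edge set $F'$ and vertex set $W$. Let $e(W)$ be the number of edges of $G_i$ inside $W$. Of the edges considered in $R_i$, exactly $\delta_o+m^2(|W|-1)-e(W)$ touch $W$. So
$$R_i=(1-p)^{\delta_o}\sum_{F'}x^{|F'|}\,\varepsilon^{|W|-1}(1+x)^{e(W)}.$$
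Expand $(1+x)^{e(W)-|F'|}$ as a sum over the edge sets $F\supseteq F'$ inside $W$. This gives
$$R_i=(1-p)^{\delta_o}\sum_{F\subseteq E(G_i)}w(F),\qquad w(F)=\varepsilon^{v(F)}x^{|F|}\sum_{F'}(1+x)^{|F'|},$$
where $F'$ now ranges over the subsets of $F$ that connect every vertex of $F$ to the root. Since $H$ is connected, $w(H)>0$ and the bounds of Lemma 5.1 hold. By Lemmas 5.1 and 5.2, $\psi_\xi(\mu_0)-\psi_\xi(\mu_1)$ has the sign of $N_1-N_0$.

Let $a$ be any other edge on side $i$. Every minterm containing $a$ contains $\mu_i$, and some minterm contains $\mu_i$ but not $a$. By (1), on $(0,1)$,
$$I_{\mu_i}-I_a=\Phi^{\mu_i=0,a=0}-\Phi^{\mu_i=1,a=0}>0 .$$
So the unique top player is the better of $\mu_0$ and $\mu_1$. ∎

### 5.4 Proof of Lemma 4.6

We first show that each term $d$ of $(q,C,\Theta)$ is itself tame. Let $e$ be a term of $(d,C',\Theta')$. Since $d$ ignores facts over $C$, we may assume that the facts of $\Theta'$ over $C$ are those of $\Theta$.

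Let $D'$ have no ground fact and avoid $C'\setminus C$. As $d$ is connected,
$$\chi_d\big(\Theta'\cup(D\oplus_{C'}D')\big)=\chi_d(\Theta'\cup D)\,\chi_d(D')$$
for every $D$ with no fact over $C'$. Expand both sides by (3) and use linear independence in $D$. This gives $\chi_e(D')=\chi_d(D')$, so $e$ determines $d$.

Consequently nothing cancels when the expansions of the terms $d$ are substituted into that of $q$. So $e$ is a term of $(q,C',\Theta')$, and it is anchored.

Now argue by induction on the largest number $k$ of free constants in a fact of the input. Condition on the boundedly many ground facts. If $k=0$, we are done. Otherwise apply (3).

For each term $d$, list its minimal supports in the input and group them into maximal linked families. These families have disjoint sets of facts. So the probability that $d$ fails is the product of the probabilities that it fails on each family. All facts of a family share a free constant. Rename it to a fixed new constant and add that constant to $C$. This lowers $k$, and $d$ is tame over the larger set, so induction applies. The recursion has bounded depth and involves finitely many queries. ∎

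### 5.5 Proof of Lemma 4.7

Enlarge $C$ and choose $\Theta$ so that $(q,C,\Theta)$ has a term that is not anchored. Choose such a term $d$ that is implied by no other non-anchored term. Let $\rho$ bound the size of the minimal supports of all terms.

**Step 1: a long chain.** Take a linked family of minimal supports of $d$ with no common free constant. Each member has at least two facts. Choose a closed walk $\alpha_0,\dots,\alpha_n=\alpha_0$ that visits all facts of the family, with $\alpha_{i-1},\alpha_i$ in a common member $S_i$, and repeat it many times.

Take copies of the successive $S_i$ with disjoint free constants, and glue consecutive copies along $\alpha_i$. Call the result $U$. Every original free constant is missing from some $\alpha_i$, so each free constant of $U$ occurs in at most $n$ consecutive copies.

Let $\alpha$ and $\beta$ be the first and last facts of the walk in $U$, with sets of free constants $X$ and $Y$. With enough repetitions:

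$(*)$ no $C$-connected subset of $U$ with at most $\rho$ facts meets both $X$ and $Y$.

**Step 2: extracting a link.** We use the relation between determinants and connectivity, and a minimisation in the spirit of final queries, both from [7, 13].

The *left type* of $B\subseteq U$ is the set of databases $E$ such that $E$ has no ground fact, shares with $U$ no free constant outside $X$, and satisfies $B\cup E\models d$. The *right type* is defined with $Y$. Types grow with $B$.

Let $U_X$ consist of the facts of $U$ whose free constants all lie in $X$. Define $U_Y$ likewise, and let $U^\circ=U\setminus(U_X\cup U_Y)$. A *piece* is a pair $(V_{\mathsf x},V_{\mathsf n})$ of disjoint subsets of $U^\circ$. With one indeterminate per fact and $z^B=\prod_{a\in B}z_a$, put
$$Z(h)=\sum_{\substack{B\subseteq V_{\mathsf n}\\ V_{\mathsf x}\cup B\not\models d}}h(V_{\mathsf x}\cup B)\,z^B,\qquad\operatorname{Cov}(h,h')=Z(1)Z(hh')-Z(h)Z(h').$$
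Here $h$ is a real function of the left type and $h'$ is one of the right type. The piece is *correlated* if some $\operatorname{Cov}(h,h')$ is a nonzero polynomial.

**Claim 5.3.** *The piece $(\emptyset,U^\circ)$ is correlated.*

*Proof.* Let $Z_U$ be the sum of $z^B$ over all $B\subseteq U$ with $B\not\models d$. Let $h(B)$ be the sum of $z^E$ over all $E\subseteq U_X$ with $B\cup E\not\models d$, and define $h'$ with $U_Y$. These are polynomial-valued functions of the left and right type, and $(*)$ gives $Z_U=Z(hh')$.

Suppose that the piece is not correlated. By bilinearity, $Z(1)Z_U=Z(h)Z(h')$. As $Z(h)$ omits $z_\beta$ and $Z(h')$ omits $z_\alpha$, no irreducible factor of $Z_U$ involves both variables.

Since $Z_U$ is multilinear, its irreducible factors have disjoint sets of variables. A minimal support is a minimal monomial missing from $Z_U$. So if it has at least two facts, it lies within the variables of one factor. The copies of the $S_i$ are such supports, and consecutive ones overlap. They place $z_\alpha$ and $z_\beta$ in the same factor, a contradiction. ∎

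Fix a correlated piece with $k=|V_{\mathsf n}|$ minimum. Clearly $k\ge1$. Call the sets $V_{\mathsf x}\cup B$ that fail $d$ its *configurations*.

**Claim 5.4.** *The configurations have exactly two left types and exactly two right types. Define $\varphi(B)=1$ iff $V_{\mathsf x}\cup B\models d$. Define $\ell(B)=1$, respectively $r(B)=1$, iff $V_{\mathsf x}\cup B$ and $V_{\mathsf x}$ have different left, respectively right, types. Then $(\varphi,\ell,r)$ is a link.*

*Proof.* Each $\operatorname{Cov}(h,h')$ has degree at most two in each $z_a$. Its coefficient of $z_a^0$ is the covariance for the piece with $a$ deleted. Its coefficient of $z_a^2$ is the covariance for the piece with $a$ moved to $V_{\mathsf x}$. Both vanish by minimality. Hence
$$\operatorname{Cov}(h,h')=c(h,h')\,z^{V_{\mathsf n}}$$
for a real bilinear form $c$. Fix $h_0,h_0'$ with $c(h_0,h_0')\ne0$.

Then $Z(1)$ has constant term $1$ and involves every variable, so $\varphi$ vanishes on sets of size at most one. Moreover $Z(1)$ and $Z(h_0')$ are coprime, since a common factor would divide a monomial.

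Suppose that $c(h,h_0')=0$. Then $Z(1)$ divides $Z(h)$. Both are multilinear and $Z(1)$ involves every variable, so the quotient is a constant. Thus $h$ is constant on configurations. So the nonzero linear form $h\mapsto c(h,h_0')$ has only the constants in its kernel, and exactly two left types occur. The right side is symmetric.

On configurations, $h_0$ and $h_0'$ are therefore affine functions of $\ell$ and $r$, so $c(\ell,r)\ne0$. Setting every $z_a$ to $p/(1-p)$ gives
$$\det A=(1-p)^{2k}\operatorname{Cov}(\ell,r)=c(\ell,r)\,p^k(1-p)^k.\qquad∎$$

**Step 3: $d$ realizes $f_G$.** Let $B_1$ be a configuration with $\ell=1$. Choose an inclusion-minimal $E$ in the left type of $B_1$ that is not in the left type of $V_{\mathsf x}$. It is nonempty; fix $\zeta\in E$. Then
$$B_1\cup E\models d,\qquad V_{\mathsf x}\cup E\not\models d,\qquad B_1\cup(E\setminus\{\zeta\})\not\models d .$$

Glue copies of any number of configurations along $X$, and add $E$ or $E\setminus\{\zeta\}$. By the definition of types, each configuration can be replaced in turn by $V_{\mathsf x}$ or $B_1$ without changing the truth of $d$. The copies then fold onto a single one by a strict homomorphism. So $d$ holds iff $\zeta$ is present and some configuration has $\ell=1$. Choose $E'$ and $\zeta'$ in the same way on the right.

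Given $G$, place a copy of $X$ and $E$ on each left vertex, and a copy of $Y$ and $E'$ on each right vertex. On each edge place a copy of $V_{\mathsf x}\cup V_{\mathsf n}$, glued to its endpoints along $X$ and $Y$. All other free constants are fresh. The endogenous facts are the copies of $\zeta$, $\zeta'$ and the facts of $V_{\mathsf n}$. They are distinct from one another and from the exogenous facts, because every fact of $U^\circ$ has a free constant outside $X\cup Y$.

By $(*)$, a minimal support of $d$ meets the copy of $X$ or $Y$ of at most one vertex. It therefore lies within one edge, or within one vertex and its incident edges. By the preceding paragraphs, the lineage of $d$ is $f_G$. For a duel $f$, let $D_f$ be the corresponding restricted database.

**Step 4: from $d$ to $q$.** For each term $e$ that does not imply $d$, choose a database without ground facts that satisfies $e$ but not $d$. Let $D_0$ be the $\oplus$-sum of these databases, together with $\Theta$. By (3), for $D$ without ground facts,

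$$\mathbf 1[D_0\oplus D\not\models q]=\sum_{e\text{ implies }d}\gamma_e\,\chi_e(D). \tag{7}$$

By the choice of $d$, every term $e\ne d$ in this sum is anchored.

Let $J$ be the database of a left vertex with one leaf, with all facts present, so that $J\models d$. Consider the function
$$T\longmapsto\sum_{e\text{ implies }d}\gamma_e\big(1-\chi_e(J)\big)\chi_e(T)$$
on the monoid of $\oplus$-sums of minimal supports of $d$. Every $e\ne d$ in the sum fails on some minimal support of $d$. So $\chi_d$ differs from all the other characters on this monoid, and its coefficient is $\gamma_d\neq0$. By linear independence, the function is nonzero at some $T=T_1\oplus\dots\oplus T_t$, where $t\geq0$. By (7) and monotonicity,
$$D_0\oplus T\not\models q,\qquad D_0\oplus T\oplus J\models q .$$

The hosting database is the $\oplus$-sum of $D_0$ (exogenous), $D_f$, and $K'$ copies of each $T_j$. Each copy of $T_j$ has exactly one endogenous fact, and these facts form block $j$. Let $g$ be the lineage of $q$ on this database, and $g_e$ the lineage of $e$ on the part outside $D_0$. By (7),
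$$1-g=\sum_e\gamma_e(1-g_e).$$

*(H2) and (H3).* A copy of $T_j$ without its endogenous fact fails $d$, and so fails every $e$ in (7). The same is true of $D_f$ when $f=0$. Both properties now follow from (7) and the choice of $T$.

*(H1).* The function $g_d$ is the disjunction of $f$ and all block variables. It contributes the required expression, with $\gamma=\gamma_d$.

Let $e\ne d$. Each minterm of $g_e$ is the endogenous part of a minimal support of $e$. Consider the component of $\mu_i$ in the hypergraph of minterms. Since $e$ is anchored, all its facts share a free constant with $\mu_i$. It is therefore determined by a neighbourhood of the centre of bounded radius. For large $K$, the two centres have disjoint and isomorphic such neighbourhoods. So an automorphism of $g_e$ exchanges $\mu_0$ and $\mu_1$, and $e$ contributes zero.

*(H4).* If $a$ is pivotal for $g$, it is pivotal for some $g_e$. It then lies in a minterm $P$ of $g_e$ whose other variables are present. The set $P$ is within bounded distance of $a$ in the graph of the duel, and $f(P)=1$ because $e$ implies $d$. But $f$ vanishes on the set formed by $a$ and all leaves of centres. So $P$ contains another variable that is not such a leaf.

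Let $N(a)$ consist of all variables within that distance of $a$, other than $a$ and the leaves of centres. It has $O(s)$ elements and is the same for all leaves of one centre. ∎

### 5.6 Proof of Lemma 4.8

We adapt the tight patterns of Amarilli and Ceylan [2]. Their iteration argument carries over with little change. The additional step, needed for arbitrary arity, is Claim 5.5.

Let $S$ be a database and let $X,Y$ be disjoint sets of free constants. Partition $S$ into the facts meeting only $X$, only $Y$, both, or neither. Call these parts $L$, $R$, $M$ and $O$. A prime denotes renaming $X\cup Y$ to fresh constants. A *tight pattern* is a tuple $(S,X,Y,\alpha,\beta)$ with $\alpha\in L$ and $\beta\in R$ such that
$$S\models q,\qquad(S\setminus\{\beta\})\cup(S\setminus\{\alpha\})'\not\models q .$$
Its *weight* is $|M|$.

**Claim 5.5.** *If $q$ has no tight pattern, then $q$ is a UCQ.*

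*Proof.* Let $B\supseteq C$ be finite, and let $\alpha\ne\beta$ be facts of $S$ that share only constants of $B$. For every database $E$,

$$E\oplus_BS\models q\quad\Longrightarrow\quad E\oplus_B(S\setminus\{\alpha\})\oplus_B(S\setminus\{\beta\})\models q. \tag{8}$$

If $\alpha$ or $\beta$ has all its constants in $B$, the right-hand database contains a copy of the left-hand one. Otherwise let $X$ be the constants of $\alpha$ outside $B$, and $Y$ the other constants of $S$ outside $B$. A failure of (8) would then be a tight pattern.

A database has *depth $0$ over $B$* if all its constants lie in $B$. It has *depth $k+1$ over $B$* if it is a $\oplus_B$-sum of databases, each of depth $k$ over $B\cup\{a\}$ for some constant $a$. For fixed $k$ and $B$ there are finitely many such databases up to $B$-homomorphic equivalence. This follows by induction, because equivalent summands fold together (compare [17]).

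Call $S$ *$(k,B)$-reducible* if some $P$ of depth $k$ over $B$ has a $B$-homomorphism to $S$, and $E\oplus_BS\models q$ implies $E\oplus_BP\models q$ for all $E$. Reducibility is preserved by $\oplus_B$, as summands can be replaced one at a time.

We show by induction on $k$, for all $B$, that $S$ is $(k,B)$-reducible whenever each of its facts has at most $k$ constants outside $B$. The case $k=0$ is trivial. Let $k>0$. If all facts of $S$ share a constant $a\notin B$, the induction hypothesis for $B\cup\{a\}$ shows that $S$ is reducible.

Suppose that there is a counterexample. Call a counterexample *critical* if all its proper subsets are reducible. A critical set has at least two facts. Choose a critical $S$ and distinct $\alpha,\beta\in S$ so that the set $A$ of their common constants outside $B$ is as small as possible. Put
$$U=(S\setminus\{\alpha\})\oplus_{B\cup A}(S\setminus\{\beta\}).$$
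This database maps to $S$, and by (8) it can replace $S$ in every context $E$. So $U$ is not reducible. Both halves of $U$ are reducible, so $A\ne\emptyset$.

Let $S^*\subseteq U$ be critical. It is contained in neither half, since every subset of a half is reducible. So each fact of $S^*$ can be paired with a different fact of $S^*$ from the other half. Outside $B$, such a pair shares only constants of $A$. By minimality it shares all of $A$. Thus all facts of $S^*$ contain the nonempty set $A$, and $S^*$ is reducible. This is a contradiction.

Now take $B=C$, $E=\emptyset$, and $k$ the maximum arity. Every database satisfying $q$ receives a $C$-homomorphism from one of depth $k$ that satisfies $q$. There are finitely many of these up to equivalence, so $q$ is a UCQ. ∎

**Claim 5.6.** *Let $S\models q$ be partitioned as above, and suppose that no tight pattern has weight $|M|$. Then $O\cup L\cup M\cup M'\cup R'\models q$.*

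*Proof.* We maintain a database that satisfies $q$ and consists of $O$ and several parts. Each part is a copy of $L_j\cup M\cup R_j$ on its own copy of $X\cup Y$, with $L_j\subseteq L$ and $R_j\subseteq R$. Start with $S$.

Suppose that a part has facts $\alpha\in L_j$ and $\beta\in R_j$. The corresponding pattern has weight $|M|$, so it is not tight. We may therefore replace the part by two parts, one without $\alpha$ and one without $\beta$. This process terminates. At the end each part has $L_j$ or $R_j$ empty, so the database maps into the one in the statement. ∎

The conclusion of Claim 5.6 says that $M$ can be replaced by two dangling copies, one attached to $X$ and one to $Y$.

Now let $q$ be unbounded, and fix a tight pattern of minimum weight. Encode a bipartite graph with marked vertices as follows. Keep one copy of $O$, and give each left vertex a copy of $X$ and each right vertex a copy of $Y$. Place $L\setminus\{\alpha\}$ on left vertices, $R\setminus\{\beta\}$ on right vertices, and $M$ on edges. Add $\alpha$ at marked left vertices and $\beta$ at marked right vertices. Graph homomorphisms that preserve sides and marks induce $C$-homomorphisms.

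For odd $n$, let $P_n$ be the path with $n$ edges and both ends marked. Let $P_\infty$ consist of two disjoint edges, one marked on the left and one marked on the right. Tightness says that $P_1$ satisfies $q$ and $P_\infty$ does not.

*Case 1: some $P_n$ fails $q$.* Choose $n$ such that $P_n$ satisfies $q$ and $P_{n+2}$ does not. Given a bipartite graph $G$, subdivide each edge into $n$ edges. Make the marks of the original vertices the endogenous facts.

If two vertices adjacent in $G$ are marked, the marked graph contains $P_n$. Otherwise left and right marks are at distance at least $3n\ge n+2$. Send each vertex to its distance from the left marks, capped at $n+1$ for left vertices and at $n+2$ for right vertices. This maps the graph to $P_{n+2}$. So the lineage is $\bigvee_{uv\in E(G)}x_ux_v$.

*Case 2: every $P_n$ satisfies $q$.* Tightness forces $M\ne\emptyset$; fix $\nu\in M$. Given a multigraph, discard loops, regard its vertices as left vertices, and subdivide each edge by a new right vertex. Attach a pendant right vertex to the sink. Mark this vertex and the source, exogenously. For each original edge, make the copy of $\nu$ endogenous on one of its two halves.

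If the present edges connect the source to the sink, some $P_n$ maps into the database, so $q$ holds. Suppose that they do not. An edge whose copy of $\nu$ is absent has $|M|-1$ facts meeting both of its endpoints, and no tight pattern has that weight. If $q$ held, Claim 5.6 would let us replace these edges, one at a time, by dangling copies while keeping $q$ true. The two marks would then lie in different components, so the result would map to $P_\infty$. This is impossible. Hence the lineage is the connectivity function. ∎

## 6 Extensions and Variants

### 6.1 Contributions of Constants

In the variant of [3, §6.4], the constants of the database are endogenous or exogenous, and the endogenous ones are the players. A coalition wins if $q$ holds on the facts all of whose constants are exogenous or belong to the coalition. Hardness was known for certain conjunctive regular path queries [14].

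Call a $C$-hom-closed query *monadic* if every fact of every minimal support contains at most one distinct free constant.

**Theorem 6.1.** *Let $q$ be $C$-hom-closed and $\xi$ proper. If $q$ is monadic and $\xi$ is effective, the values of constants are computable in polynomial time. If $q$ is not monadic, then comparing two constants and recognising a top constant are PP-hard, and finding a top constant is #P-hard.*

*Proof.* Let $q$ be monadic, and condition on which constants of $C$ are present. The *profile* of a free constant is the set of remaining facts in which it is the only free constant, with its name erased. There are boundedly many profiles. By closure under homomorphisms, $q$ depends only on the ground facts and on the set of profiles of the present constants. Distinct profiles occur independently, each with probability $1$ or $1-(1-p)^n$ for an easily computed $n$. So the polynomials $I_a(p)$ are computable in polynomial time.

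Otherwise, some minimal support $S$ has a fact with distinct free constants $x$ and $y$. Partition $S$ as in Section 5.6, with $X=\{x\}$ and $Y=\{y\}$. Given a bipartite graph $G$ without isolated vertices, keep $O$ and place $L$, $R$ and $M$ on its left vertices, right vertices and edges. Let the players be the copies of $x$ and $y$.

A coalition containing an edge induces a copy of $S$. Any other coalition induces a database that maps into $S\setminus M$, which fails $q$. So the game is $\bigvee_{uv\in E(G)}x_ux_v$. These games include all duels for the link $(a\wedge b,a,b)$, and Section 5.2 applies with $g=f$ and $t=0$. ∎

### 6.2 Purely Endogenous Databases

The hardness of finding a top fact can disappear when exogenous facts are forbidden. Consider
$$q=A(c)\wedge\exists x,y\ R(x)\wedge S(x,y)\wedge T(y),$$
for which $\mathrm{PQE}_q$ is #P-hard [7]. If the input contains $A(c)$, that fact lies in every minterm, so by (1) it has maximum value for every semivalue. If not, all values are zero. On purely endogenous inputs $\mathrm{TOP}_q$ is therefore trivial, and a classification in that setting needs a different boundary.

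## 7 Discussion

For homomorphism-closed queries with exogenous facts allowed, the safe UCQs are the only ones whose top contributor can be found without solving a #P-hard problem. This holds for the Shapley value, the Banzhaf value and every other proper steady semivalue. For homomorphism-closed queries with polynomial-time evaluation, the name of the top fact is computationally as informative as all the Shapley values together.

The theorem concerns exact ranking. In our instances the two best values are exponentially close, so there is no conflict with sampling algorithms [16], which separate values that differ by an inverse polynomial.

Two questions remain open. Steadiness is used only to control very small values of $p$ when a UCQ needs the extra blocks of Section 5.5, and we do not know whether it can be removed. We also do not know which queries have a tractable top contributor on purely endogenous databases.
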